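\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cN}{\mathcal N}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\mean}{mean}

\begin{document}

\title{Sharp limits on approximating a critical angle\\ between two convex cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small \textbf{Abstract}.
This paper determines how accurately a polynomial-time algorithm can approximate a critical angle between two polyhedral cones, when it may choose which critical angle to approximate. We assume that some problem with unique solutions in the class CLS (continuous local search) is not solvable in polynomial time. This holds under known cryptographic assumptions, and also if the P-matrix linear complementarity problem has no polynomial-time algorithm. The best constant additive error is then exactly $\pi/4$ for cones given by generators, and exactly $\pi/2$ for cones given by inequalities. Trivial rules attain both values. Under the same assumption, when a quadratic function takes values in $[0,1]$ on a polytope, no polynomial-time algorithm approximates its value at some Karush--Kuhn--Tucker point with a constant error below $1/2$. For general convex cones given by separation oracles, we prove without any assumption that every constant error below $\pi/2$ requires exponentially many queries.

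\bigskip
{\it Mathematics Subject Classification}: 52A40; 90C26; 90C20; 90C60; 68Q17

\medskip
{\it Keywords}: Critical angle; Convex cone; Hardness of approximation; Quadratic programming; Continuous local search.}
\end{quote}

\section{Introduction}

The subject of this work is the computation of a critical angle between two closed convex cones $P$ and $Q$. Such an angle is formed by unit vectors $u\in P$ and $v\in Q$ that satisfy the first-order conditions for maximizing the angle between the cones. The notion extends the principal angles between subspaces. It was developed by Iusem and Seeger \cite{IS} for one cone, and by Seeger and Sossa \cite{SeSo} for two.

Finding the largest critical angle is NP-hard for polyhedral cones, as shown by Barbarino, Gillis and Sossa \cite{BGS}. De Oliveira, Sessa and Sossa \cite{OSS} pursued a more modest goal, namely to find \emph{some} critical angle. Their method applies to linear images of symmetric cones, a class that contains the pointed polyhedral cones, and its accumulation points yield critical pairs. In practice the method is stopped once a residual is small and the objective value has stabilized. This leaves a basic question open. Can any efficient method guarantee that the number it returns is close to a true critical angle?

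Two trivial answers are available. The number $\pi/2$ is within $\pi/2$ of every angle. If the cones are given by generators, the signs of the inner products between generators tell us whether the maximal angle is obtuse, and the error drops to $\pi/4$.

We prove that neither answer can be improved by a constant, unless every problem with unique solutions in the class CLS can be solved in polynomial time. Given any $\varepsilon>0$ and any bit of the solution of such a problem, we construct generators of two cones whose critical angles \emph{all} lie in $(\pi/2,\pi/2+\varepsilon)$ if the bit is $0$, and \emph{all} lie in $(\pi-\varepsilon,\pi)$ if it is $1$. For cones given by inequalities, the two intervals are $(0,\varepsilon)$ and $(\pi-\varepsilon,\pi)$. This is Theorem~\ref{th:main}, our main result. It rests on a similar gap for the Karush--Kuhn--Tucker (KKT) values of a quadratic program (Theorem~\ref{th:qp}). The same mechanism gives an unconditional lower bound for general cones in the oracle model (Theorem~\ref{th:oracle}).

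Two lines of earlier work are closest to ours. Fearnley, Goldberg, Hollender and Savani \cite{FGHS2} proved that finding a KKT point of a quadratic program over a box is CLS-complete, and Ghosh and Hollender \cite{GH} did the same for a simplex. Those results ask for a whole vector with an exponentially small residual. Inverse-polynomial residuals can be reached in polynomial time \cite{Ye}. On the other hand, Feige and Lov\'asz \cite{FL}, Bellare and Rogaway \cite{BR} and Brieden \cite{Br} obtained large gaps for the \emph{global} optimum of quadratic and norm maximization problems. They do not control the other stationary points. Our problem requires a large gap at every stationary point simultaneously, and we know of no previous result of this kind for quadratic programs. The difference between having a small residual and being near a true solution was studied by Etessami and Yannakakis \cite{EY} for fixed points, and recently by Ahmadi and Hall \cite{AH} for critical points of unconstrained polynomials.

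The proof combines three ingredients. The first is a polytope that lies near the origin if the bit is $0$, and near a segment with a hidden direction if the bit is $1$. The second is a concave term that removes all stationary points except those near the ends of the segment. The third is an auxiliary quadratic program whose stationary points reveal the hidden direction. It is attached with an exponentially small weight, and it removes the stationary points near the origin.

Section~\ref{sec:def} fixes the terminology and the complexity assumption. The polytope is built in Section~\ref{sec:poly}, and Section~\ref{sec:qp} treats quadratic programs. Sections~\ref{sec:cones} and~\ref{sec:oracle} deal with polyhedral cones and with cones given by oracles, respectively. Section~\ref{sec:conc} closes the paper.

\section{Main definitions and prerequisites}\label{sec:def}

The norm $\norm{\cdot}$ is Euclidean, $K^*$ is the dual of a cone $K$, and $\Delta_k$ is the standard simplex of $\R^k$.

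\begin{definition}
Let $P,Q\subseteq\R^n$ be nonzero closed convex cones. Unit vectors $u\in P$ and $v\in Q$ form a \emph{critical pair} if
\begin{equation}\label{crit}
v-\inner{u}{v}u\in P^*\qquad\mbox{and}\qquad u-\inner{u}{v}v\in Q^*.
\end{equation}
The number $\arccos\inner{u}{v}$ is then a \emph{critical angle}. We write $\Gamma(P,Q)$ for the set of critical angles.
\end{definition}

The maximal angle between $P$ and $Q$ belongs to $\Gamma(P,Q)$, see \cite{SeSo}. To \emph{approximate a critical angle with error $\alpha$} is to return a number $\theta$ with $\dist(\theta,\Gamma(P,Q))\le\alpha$. In the Turing model, the data are rational and $\theta$ is a rational multiple of $\pi$.

\begin{proposition}\label{prop:trivial}
A critical angle can always be approximated with error $\pi/2$. If $P$ and $Q$ are given by finitely many generators, it can be approximated with error $\pi/4$ in polynomial time.
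\end{proposition}
\begin{proof}
For the first claim, return $\pi/2$. For the second, return $3\pi/4$ if some generator of $P$ has a negative inner product with some generator of $Q$, and return $\pi/4$ otherwise. The maximal angle lies in $(\pi/2,\pi]$ in the first case and in $[0,\pi/2]$ in the second.
\end{proof}

All optimization problems below are maximization problems.

\begin{definition}
Let $f$ be differentiable on a compact convex set $X$, and let $\gamma\ge0$. A point $x\in X$ is \emph{$\gamma$-stationary} if $\inner{\nabla f(x)}{x'-x}\le\gamma$ for all $x'\in X$. It is \emph{stationary} if this holds with $\gamma=0$.
\end{definition}

On a polytope, the stationary points are the KKT points. The class CLS of Daskalakis and Papadimitriou \cite{DP} captures the complexity of finding such points, and it equals $\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{FGHS1}. An approximate angle carries only a few bits of information. We therefore compare our task with problems whose solutions can be recovered one bit at a time.

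\begin{definition}\label{def:unique}
A \emph{unique CLS problem} consists of a set of admissible instances and a polynomial-time verifier, subject to two conditions.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For each admissible instance $I$, the verifier accepts exactly one binary string $w=w(I)$ of a prescribed polynomial length.
\item In polynomial time, $I$ can be mapped to an instance of a fixed problem in \textup{CLS}, and every solution of that instance can be mapped to $w$.
\end{enumerate}
Admissibility is a promise and need not be checkable. A task is \emph{hard for unique CLS} if every such problem can be solved in polynomial time with the help of a subroutine for the task.
\end{definition}

\begin{example}[Unique CLS problems]\label{ex}\mbox{}
\begin{enumerate}[label=(\alph*)]
\item Solving a linear complementarity problem with a P-matrix, and computing the value vector of a stopping simple stochastic game \cite{DP}. The solution is a unique rational vector, which we write in lowest terms.
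\item Finding the sink of a unique sink orientation of a cube, given by a circuit \cite{FGMS}.
\item The sink-of-verifiable-line problem, which reduces to CLS \cite{HY}. It has no polynomial-time algorithm if subexponentially secure indistinguishability obfuscation and injective one-way functions exist \cite{BPR}.
\end{enumerate}
\end{example}

Until the end of Section~\ref{sec:cones} we fix a unique CLS problem, and $I$ is an admissible instance with solution $w$. The word \emph{compute} means compute in deterministic polynomial time. The polynomial may depend on quantities declared to be fixed. Numbers chosen small or large enough are rational and have polynomially many bits.

\begin{lemma}\label{lem:decode}
From $I$ one can compute a symmetric rational matrix $S$ of some order $k$, a positive integer $b$ of polynomial magnitude, and a Boolean circuit with the following property. Let $\zeta$ be $2^{-b}$-stationary for $\zeta^\top S\zeta$ on $\Delta_k$, and let $\zeta'\in(2^{-b}\mathbb Z\cap[0,2))^k$ satisfy $\norm{\zeta'-\zeta}_\infty\le2^{-b}$. Then the circuit maps the binary digits of $\zeta'$ to $w$.
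\end{lemma}
\begin{proof}
By \cite[Theorem 3 and Lemma 2]{GH}, the following problem is CLS-complete: given a symmetric rational matrix $S$ and $\varepsilon_0>0$ in binary, find $\bar\zeta\in\Delta_k$ such that $(S\bar\zeta)_j\ge\max_l(S\bar\zeta)_l-\varepsilon_0$ whenever $\bar\zeta_j>0$. Reduce $I$ to this problem.

Take $b$ even and put $\omega=2^{-b/2}$. The assumption on $\zeta$ reads
\[
2\sum_j\zeta_j\Big(\max_l(S\zeta)_l-(S\zeta)_j\Big)\le\omega^2 .
\]
If $\zeta'_j\ge2\omega$, then $\zeta_j\ge\omega$, and hence $(S\zeta)_j\ge\max_l(S\zeta)_l-\omega$. Set to zero the entries of $\zeta'$ below $2\omega$, and normalize the result to a point $\bar\zeta\in\Delta_k$. Then $\norm{\bar\zeta-\zeta}_1=O(k\omega)$. For $b$ large enough, $\bar\zeta$ solves the problem above, so it yields $w$. This polynomial-time procedure can be written as a circuit.
\end{proof}

\section{Polytopes with a hidden direction}\label{sec:poly}

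The next construction uses low-degree extensions \cite{BFLS} and locally consistent distributions, as in the Sherali--Adams hierarchy \cite{SA}. Comparing polynomials at a random point to force agreement is a standard idea from two-prover proof systems, cf.\ \cite{FL}. We need to control the shape of the whole polytope, so we give a direct proof. It does not use the PCP theorem.

\begin{proposition}\label{prop:poly}
Fix $\delta\in(0,1)$. From $I$ and an index $i$ one can compute linear inequalities defining a polytope $\widehat\cN$ in a unit cube, and a linear map of $\widehat\cN$ onto a set $\cN\subseteq\R^M_+\times[0,1]$. One can also compute a rational $\varsigma\in(0,1]$ and a Boolean circuit with $M$ outputs. Let $e$ be $\varsigma$ times the output of this circuit on input $w$. The following properties hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\norm e=1$, $(0,0)\in\cN$, and $\norm y\le t$ for all $(y,t)\in\cN$.
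\item If $w_i=0$, then $\norm y\le\delta t$ for all $(y,t)\in\cN$.
\item If $w_i=1$, then $(e,1)\in\cN$, and $\dist(y,\R_+e)\le\delta t$ for all $(y,t)\in\cN$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Construction.} Take a circuit with gates of fan-in at most two that accepts a string exactly when the verifier accepts it and its $i$-th bit is $1$. Let $N\ge4$ bound the number of wires. Put $h=\lceil\sqrt{\log_2N}\,\rceil$, and let $m$ be the least even integer with $h^m\ge N$. Let $\F$ be a prime field of size $O(mh/\delta^2)$ such that
\[
\eta_0:=mh/|\F|\le\delta^2/12 .
\]
Since $m=O(\log N/\log\log N)$ and $\log|\F|=O(\log\log N)$, both $|\F|^m$ and $|\F|^h$ are bounded by a polynomial in $N$.

Add dummy wires, and identify the wires with the points of $\{0,\dots,h-1\}^m\subseteq\F^m$. The \emph{constraints} say that every wire is $0$ or $1$, every gate is evaluated correctly, the dummy wires are $0$, and the output is $1$. Each involves at most three wires. They have no common solution if $w_i=0$, and exactly one if $w_i=1$.

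A \emph{line} is an axis-parallel line of $\F^m$. A \emph{window} is either a set of at most four points or a set $\ell\cup\{p\}$, where $\ell$ is a line and $p\in\F^m$. A function from a window to $\F$ is \emph{allowed} if it satisfies all constraints whose wires lie in the window, and is a polynomial of degree less than $h$ on any line contained in the window.

A point of $\widehat\cN$ consists of a number $t\in[0,1]$ and, for each window, a nonnegative measure of total mass $t$ on its allowed functions. Any two of these measures must have the same marginal on the intersection of their windows. This is a linear system of polynomial size. For $p\in\F^m$ and $a\in\F$, let $x_p(a)$ be the mass of the functions with value $a$ at $p$. Put $\varsigma=|\F|^{-m/2}$ and $y=(\varsigma x_p(a))_{p,a}$. This defines $\cN$.

Let $\varphi_w:\F^m\to\F$ be the polynomial of degree less than $h$ in each variable that interpolates the wire values on input $w$. It can be computed from $w$. Define $e_{p,a}=\varsigma$ if $a=\varphi_w(p)$, and $e_{p,a}=0$ otherwise. Since $\norm y^2=\mean_p\sum_ax_p(a)^2$, part (a) holds. If $w_i=1$, the point masses at the restrictions of $\varphi_w$ show that $(e,1)\in\cN$. By homogeneity, it remains to consider points with $t=1$, for which the measures are probability distributions.

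\emph{An averaging principle.} Suppose that $E:\F^m\to\R$ satisfies
\begin{equation}\label{line}
\mean_{p\in\ell}E(p)\le\min_{p\in\ell}E(p)+h/|\F|\qquad\mbox{for every line }\ell.
\end{equation}
Start at a minimizer of $E$, and replace its coordinates one at a time by uniformly random elements of $\F$. Each step raises the expected value by at most $h/|\F|$. Thus
\begin{equation}\label{global}
\mean_{p\in\F^m}E(p)\le\min_{p\in\F^m}E(p)+\eta_0 .
\end{equation}
We apply this three times. Each time, \eqref{line} holds because two polynomials of degree less than $h$ on a line either coincide or agree at fewer than $h$ points. Below, $\varphi$ and $\varphi'$ are independent samples from a window containing the points under discussion. By consistency, the choice of window does not matter.

\emph{First application.} Fix $q\in\F^m$ and put
\[
E(p)=\Pr[\varphi(p)=\varphi'(p),\ \varphi(q)\ne\varphi'(q)].
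\]
The windows $\ell\cup\{q\}$ give \eqref{line}. As $E(q)=0$, the mean of $E$ is at most $\eta_0$. For each pair $(p,a)$ with $x_p(a)>0$, define
\[
c_{p,a}(q)=\Pr[\varphi(q)=\varphi'(q)\mid\varphi(p)=\varphi'(p)=a].
\]
Averaging the previous bound over $q$ gives
\[
\mean_p\sum_ax_p(a)^2\Big(1-\mean_qc_{p,a}(q)\Big)\le\eta_0 .
\]
Call $(p,a)$ \emph{good} if $\mean_qc_{p,a}(q)\ge0.9$. Then
\begin{equation}\label{bad}
\mean_p\sum_{a:\,(p,a)\text{ not good}}x_p(a)^2\le10\eta_0 .
\end{equation}

\emph{Second application.} We claim that if $(p,a)$ is good, then $w_i=1$ and $a=\varphi_w(p)$. In this paragraph all samples are conditioned to take the value $a$ at $p$. The windows $\ell\cup\{p\}$ show that $c_{p,a}$ satisfies \eqref{line}. By \eqref{global}, $c_{p,a}(q)\ge0.8$ for every $q$. The largest probability in a distribution is at least the probability that two independent samples agree. Hence, for every $q$, there is a value $\psi(q)$ that $\varphi(q)$ takes with probability at least $0.8$.

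On the wires of any one constraint, $\varphi$ agrees with $\psi$ with probability at least $0.4$. So $\psi$ satisfies all the constraints. It follows that $w_i=1$ and that $\psi=\varphi_w$ on the wires. On any line $\ell$, the samples $\varphi$ and $\varphi'$ coincide with probability at least $0.8-h/|\F|\ge0.7$. Thus a single polynomial on $\ell$ has probability at least $0.7$, and it equals $\psi$ at every point of $\ell$ because $0.7+0.8>1$. Therefore $\psi$ has degree less than $h$ on every line. Interpolating in one variable at a time gives $\psi=\varphi_w$ on $\F^m$. In particular $a=\psi(p)=\varphi_w(p)$, as claimed.

If $w_i=0$, no pair is good, and \eqref{bad} proves (b).

\emph{Third application.} Let $w_i=1$ and put $E(p)=x_p(\varphi_w(p))$. This function satisfies \eqref{line}. Let $\bar E$ be its mean. By \eqref{global}, $E\ge\bar E-\eta_0$ everywhere, so
\[
\mean_p(E(p)-\bar E)^2\le\mean_p|E(p)-\bar E|\le2\eta_0 .
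\]
Together with \eqref{bad} and the claim, this gives $\norm{y-\bar Ee}^2\le12\eta_0\le\delta^2$. Part (c) follows.
\end{proof}

\section{Stationary values of quadratic programs}\label{sec:qp}

\subsection{A program that reveals the direction}

The reduction does not know the vector $e$. It can nevertheless write down a quadratic program whose stationary points display $e$. We use two known devices: the averaging of shifted copies from \cite{DGP}, and the simulation of gates by rapidly decreasing weights from \cite{Kr,FGHS2}.

\begin{lemma}\label{lem:guide}
In the setting of Proposition~\ref{prop:poly}, one can compute a quadratic function $g$ on a polytope $Z=\Delta_k\times[0,1]^L$, a linear map $o$ with $o(Z)\subseteq[0,1]^M$, and a number $\gamma_1>0$, such that $\norm{o(z)-e}\le1/8$ at every $\gamma_1$-stationary point $z$ of $g$.
\end{lemma}

\begin{proof}
Write $\clip(s)=\min\{1,\max\{0,s\}\}$. We first build a network with input $\zeta\in\Delta_k$ and gates
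\begin{equation}\label{gates}
z_j=\clip\big(\lambda_j(\zeta,z_1,\dots,z_{j-1})\big),\qquad j=1,\dots,L,
\end{equation}
where each $\lambda_j$ is a rational affine function. Let $S,k,b$ be as in Lemma~\ref{lem:decode}, and put $K=16kM$. For each $l=0,\dots,K-1$ and each coordinate $\zeta_j$, consider the number $\zeta_j+l2^{-b}/K\in[0,2)$. Let $s_0$ be half of it, and set
\[
d_r=\clip\big(2^{b+1}K(s_r-\tfrac12)\big),\qquad s_{r+1}=\clip(2s_r-d_r),\qquad r=0,\dots,b.
\]
If the remainder of the number modulo $2^{-b}$ is at least $2^{-b}/K$, then $d_0,\dots,d_b$ are exactly its leading binary digits. For each coordinate, this condition fails for only one $l$. Thus at least $K-k$ values of $l$ give the digits of a grid point within $2^{-b}$ of $\zeta$ in each coordinate.

For each $l$, feed these digits into the circuit of Lemma~\ref{lem:decode}, and then into the circuit of Proposition~\ref{prop:poly}. This can be done with gates \eqref{gates}, since $\clip(2-a-a')$ is the NAND of two bits. Let $o$ be $\varsigma$ times the average of the $K$ output vectors. If $\zeta$ is $2^{-b}$-stationary for $\zeta^\top S\zeta$ and all gates are evaluated exactly, then $\norm{o-e}\le k\sqrt M/K\le1/16$.

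Now regard $z=(\zeta,z_1,\dots,z_L)$ as a free point of $Z$. For $\beta\in(0,1)$, define
\[
g(z)=\zeta^\top S\zeta-\sum_{j=1}^L\beta^j(z_j-\lambda_j(z))^2,\qquad\gamma_1=\beta^{L+1}.
\]
Choose $\Lambda$ so that the absolute values of the coefficients of each $\lambda_j$, constant included, sum to at most $\Lambda-1$. Let $z$ be $\gamma_1$-stationary, and put $z_j^\circ=\clip(\lambda_j(z))$. Test stationarity by replacing the single coordinate $z_j$ with $z_j^\circ$. Since $(z_j-\lambda_j(z))(z_j-z_j^\circ)\ge(z_j-z_j^\circ)^2$, we obtain
\[
2\beta^j(z_j-z_j^\circ)^2\le\beta^{L+1}+2L\Lambda^2\beta^{j+1}.
\]
Hence $|z_j-z_j^\circ|\le\Lambda\sqrt{2L\beta}$. By induction, every $z_j$ is within $(2\Lambda)^L\Lambda\sqrt{2L\beta}$ of its exact value on input $\zeta$. Varying only $\zeta$ shows that $\zeta$ is $(\gamma_1+2L\Lambda^2\beta)$-stationary for $\zeta^\top S\zeta$. For $\beta$ small enough, this tolerance is at most $2^{-b}$, and the gate errors change $o$ by at most $1/16$.
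\end{proof}

\subsection{A gap at every stationary point}

The next lemma shows that an arbitrarily small linear term, pointing roughly along $e$, leaves stationary points only at the far end of the segment.

\begin{lemma}\label{lem:escape}
Let $R\ge8$, $\delta=(2R)^{-1/2}$, $0<\eta\le1$ and $\gamma=\eta^2/(100R)$. Let $e$ be a unit vector, and let $\norm{o-e}\le1/8$. Let $\cN$ be a compact convex set that contains $(0,0)$ and $(e,1)$, and whose points satisfy
\[
\norm y\le t\le1,\qquad\dist(y,\R_+e)\le\delta t .
\]
Then every $\gamma$-stationary point on $\cN$ of the function
\[
R\norm y^2-t^2+\eta\big(\inner oy-t/2\big)
\]
satisfies $\inner ye\ge1-2/\sqrt R$.
\end{lemma}

\begin{proof}
The derivative at $(y,t)$ is the linear form
\[
\mathcal L(y',t')=2R\inner y{y'}-2tt'+\eta\big(\inner o{y'}-t'/2\big).
\]
Testing stationarity with $(0,0)$ and $(e,1)$ gives
\begin{equation}\label{tests}
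\mathcal L(y,t)\ge-\gamma,\qquad\mathcal L(e,1)\le\mathcal L(y,t)+\gamma .
\end{equation}
Put $a=\max\{\inner ye,0\}$. Then $\norm y^2\le a^2+\delta^2t^2$ and $\inner oy\le a+t/8$. Also $\inner oe\ge7/8$. Therefore
\begin{equation}\label{estimates}
\mathcal L(y,t)\le2Ra^2-t^2+\eta\Big(a-\frac{3t}8\Big),\qquad
\mathcal L(e,1)\ge2R\inner ye-2t+\frac{3\eta}8 .
\end{equation}

Suppose that $a\le\delta t$. Since $\delta\le1/4$, we get $\mathcal L(y,t)\le-\eta t/8$. By \eqref{tests}, $t\le8\gamma/\eta$ and $\mathcal L(e,1)\le\gamma$. But \eqref{estimates} gives
\[
\mathcal L(e,1)\ge\frac{3\eta}8-3Rt\ge\Big(\frac38-\frac{24}{100}\Big)\eta>\gamma,
\]
a contradiction.

Thus $a>\delta t$, so $a=\inner ye>0$. Now \eqref{tests} and \eqref{estimates} yield
\[
2Ra(1-a)\le2t+\eta a\le(2\sqrt{2R}+1)a .
\]
Dividing by $2Ra$ gives $1-a\le2/\sqrt R$.
\end{proof}

\begin{theorem}\label{th:qp}
Fix a perfect square $R\ge9$. From $I$ and $i$ one can compute a nonempty polytope $X$ in a unit cube, given by inequalities, a number $\gamma>0$, and a quadratic function $f:X\to[-2,R+1]$ such that:
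\begin{enumerate}[label=\textup{(\alph*)}]
\item if $w_i=0$, then $f\le1$ on $X$;
\item if $w_i=1$, then $f\ge R-4\sqrt R$ at every $\gamma$-stationary point.
\end{enumerate}
Moreover, one can compute rational affine maps $Y$ and $B$ with
\begin{equation}\label{squares}
\tfrac14f(x)=\norm{Yx}^2-\norm{Bx}^2,\qquad Yx\ge0,\qquad\norm{Bx}^2\le\tfrac12\qquad(x\in X).
\end{equation}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:poly} with $\delta=(2R)^{-1/2}$, and then Lemma~\ref{lem:guide}. On $X=Z\times\widehat\cN\subseteq[0,1]^d$, define
\[
f=R\norm y^2-t^2+r,\qquad r=\varepsilon_1g(z)+\eta\big(\inner{o(z)}y-t/2\big).
\]
Put $\alpha=1/(2d+2)$. Choose $\varepsilon_1>0$, and then $\eta\in(0,1]$, so small that $2M\eta\le\varepsilon_1\gamma_1$ and all coefficients of $r$ have absolute value at most $\alpha^2$. Let $\gamma=\eta^2/(100R)$. The polynomial $r$ has at most $(d+1)^2$ monomials, so $|r|\le1$ on $X$. The range of $f$ and part (a) follow from Proposition~\ref{prop:poly}.

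Let $w_i=1$, and consider a $\gamma$-stationary point. Varying only $z$ gives
\[
\varepsilon_1\inner{\nabla g(z)}{z'-z}\le\gamma+\eta\sqrt M\le\varepsilon_1\gamma_1\qquad(z'\in Z).
\]
Hence $\norm{o(z)-e}\le1/8$. Now fix $z$ and vary the other variables. Lemma~\ref{lem:escape} applies, and we get $f\ge R(1-2/\sqrt R)^2-2\ge R-4\sqrt R$. This proves (b).

Finally, set $x_0=1$ and write each monomial of $r$ as
\[
c\,x_jx_l=(\alpha x_j)^2+\Big(\frac{|c|}{2\alpha}x_l\Big)^2-\Big(\alpha x_j-\frac c{2\alpha}x_l\Big)^2 .
\]
The subtracted squares sum to at most $(d+1)^2(3\alpha/2)^2<1$ on $X$. Adding $\norm{\sqrt R\,y}^2-t^2$ and dividing by $4$ gives \eqref{squares}.
\end{proof}

\begin{corollary}
Fix $\varepsilon\in(0,1/2)$. The following task is hard for unique CLS: given a nonempty rational polytope and a quadratic function with values in $[0,1]$ on it, return a number within $1/2-\varepsilon$ of the value at some KKT point.
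\end{corollary}
\begin{proof}
Use the function $(f+2)/(R+3)$, with $R$ a large constant. The answer is below $1/2$ if $w_i=0$ and above $1/2$ if $w_i=1$. Repeat this for each $i$.
\end{proof}

\subsection{Passing to norm maximization}

We now move the concave part of $f$ into the constraints. Squares are approximated by a folding construction in the spirit of \cite{BTN,Ya}.

\begin{proposition}\label{prop:norm}
Fix $D\ge2$. From $I$ and $i$ one can compute $\nu>0$ and a nonempty polytope $C=\{\xi\in\R^n_+:A\xi=\mathbf b\}$, on which $\norm\xi\ge1/2$, such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item if $w_i=0$, then $\norm\xi\le2$ on $C$;
\item if $w_i=1$, then $\norm\xi\ge D$ at every $\nu$-stationary point of $\norm\cdot^2$ on $C$.
\end{enumerate}
\end{proposition}

\begin{proof}
Apply Theorem~\ref{th:qp} with $R-4\sqrt R\ge4D^2$. To a quantity $a\in[-1,1]$ attach variables $a_0,\dots,a_J\in[0,1]$, subject to the polyhedral constraints $a_0\ge|a|$ and $a_{j+1}\ge|2a_j-1|$. Put
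\[
q[a]=\sum_{j<J}4^{-j}\big(a_j-\tfrac14\big).
\]
We have $a_j^2=a_j-\frac14+\frac14(2a_j-1)^2$. Iterating this identity shows that $a^2\le q[a]+4^{-J}$ for every feasible choice of the variables, and that $q[a]\le a^2$ when all their lower bounds are attained.

Consider the polytope defined by $x\in X$, $s\in[1/2,1]$ and $q[s]+\sum_lq[(Bx)_l]\le1$, together with the attached variables and constraints. Given $\nu\in(0,1)$, choose $J$ large enough. Then all its points satisfy $s^2+\norm{Bx}^2\le1+\nu$. Conversely, for every $x\in X$ it contains a point with $s$ equal to
\[
\sigma(x):=\sqrt{1-\norm{Bx}^2}.
\]
Introduce $Yx$ as further variables, and add slack variables to reach standard form. Rescale all variables other than $(Yx,s)$ so that together they have norm at most $\nu/2$. Call the result $C$. On $C$ we have $\norm\xi\ge s\ge1/2$ and $\norm\xi^2\le1+f(x)/4+2\nu$. This proves (a).

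Let $\xi$ be $\nu$-stationary. For every $x'\in X$,
\begin{equation}\label{lift}
2\inner{Yx}{Yx'-Yx}+2s(\sigma(x')-s)\le2\nu .
\end{equation}
Taking $x'=x$, and recalling that $s^2\le\sigma(x)^2+\nu$, we get $|s-\sigma(x)|\le2\nu$. For $x''\in X$ and $x'=x+\sqrt\nu(x''-x)$, the bound on $B$ in \eqref{squares} gives
\[
\sigma(x')=\sigma(x)-\sqrt\nu\,\frac{\inner{Bx}{Bx''-Bx}}{\sigma(x)}+O(\nu),
\]
with an absolute constant. Substituting in \eqref{lift} shows that $x$ is $O(\sqrt\nu)$-stationary for $f$. For $\nu$ small enough it is $\gamma$-stationary. If $w_i=1$, we conclude that $\norm\xi^2\ge\norm{Yx}^2\ge f(x)/4\ge D^2$.
\end{proof}

\section{Critical angles between polyhedral cones}\label{sec:cones}

We give two ways of turning stationary points of a norm into critical pairs. The first suits cones given by inequalities or by oracles.

\begin{lemma}\label{lem:mirror}
Let $C\subseteq\R^n$ be a nonempty compact convex set with $0\notin C$, and let $\rho>0$. Put
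\[
P=\R_+(\{1\}\times\rho C),\qquad Q=\R_+(\{1\}\times(-\rho C)).
\]
Every critical angle of $(P,Q)$ has the form $2\arctan(\rho\norm\xi)$, where $\xi$ is a stationary point of $\norm\cdot^2$ on $C$.
\end{lemma}

\begin{proof}
Let $u=(\alpha,a)$ and $v=(\alpha',-a')$ form a critical pair. Then $(\alpha',a')\in P$ and $(\alpha,-a)\in Q$. Testing \eqref{crit} with these two vectors gives
\[
\alpha'^2-\norm{a'}^2\ge\alpha^2\alpha'^2-\inner a{a'}^2,\qquad
\alpha^2-\norm a^2\ge\alpha^2\alpha'^2-\inner a{a'}^2 .
\]
Since $u$ and $v$ are unit vectors, the left-hand sides add up to $2(\alpha^2\alpha'^2-\norm a^2\norm{a'}^2)$. By the Cauchy--Schwarz inequality, both inequalities are equalities and $a,a'$ are parallel. Hence $\norm a=\norm{a'}$, $\alpha=\alpha'$ and $a'=\pm a$. The minus sign would put $0$ in $C$, so $a'=a$.

Write $a=\alpha\rho\xi$ with $\xi\in C$. The angle between $u$ and $v$ is $2\arctan(\rho\norm\xi)$, and
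\[
v-\inner uvu=2\alpha^3\rho\,\big(\rho\norm\xi^2,-\xi\big).
\]
This vector lies in $P^*$, so $\inner\xi{\xi'}\le\norm\xi^2$ for all $\xi'\in C$.
\end{proof}

The second construction has few generators. It enforces the equations of $C$ by a penalty.

\begin{lemma}\label{lem:gen}
Let $C=\{\xi\in\R^n_+:A\xi=\mathbf b\}$ be a nonempty rational polytope on which $\norm\xi\ge1/2$, and let $\rho,\nu>0$ be rational. One can compute linearly independent generators of a cone $P$, and an orthant $Q$ of a coordinate subspace, with the following property. Every $\theta\in\Gamma(P,Q)$ lies in $(\pi/2,\pi)$ and satisfies
\[
\tfrac12\rho\norm{\hat\xi}\le\tan(\theta-\pi/2)\le2\rho\norm{\hat\xi}
\]
for some $\nu$-stationary point $\hat\xi$ of $\norm\cdot^2$ on $C$.
\end{lemma}

\begin{proof}
By linear programming, delete the coordinates that vanish on all of $C$, and find $\xi^\circ\in C$ whose entries are at least some rational $\kappa>0$. By Hoffman's error bound \cite{Ho} and Cramer's rule, we can compute $H\ge1$ such that $\norm\xi\le H$ on $C$ and
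\begin{equation}\label{hoffman}
\dist(\xi,C)\le H\norm{A\xi-\mathbf b}\qquad\mbox{for all }\xi\ge0 .
\end{equation}
For a large number $K$, define
\[
P=\{(\rho x,\tau,K(Ax-\tau\mathbf b)):x\ge0,\ \tau\ge0\},\qquad Q=\{(-q,0,0):q\ge0\}.
\]
The cone $P$ is the image of $\R^{n+1}_+$ under an injective linear map.

Let $u=(\rho x,\tau,K(Ax-\tau\mathbf b))$ and $v=(-q,0,0)$ form a critical pair. Put $c=-\inner uv=\rho\inner xq\ge0$. If $c=0$, then \eqref{crit} gives $v\in P^*$, which is false because $q\ne0$. So $c>0$. The second condition in \eqref{crit} says that $0\le\rho x\le cq$. As $\inner{cq-\rho x}q=0$, it follows that $\rho x=cq$. Consequently
\[
c^2=\rho^2\norm x^2,\qquad1-c^2=\tau^2+K^2\norm{Ax-\tau\mathbf b}^2 .
\]
For $\xi'\in C$, test the first condition in \eqref{crit} with $(\rho\xi',1,0)\in P$. After multiplication by $c/\rho^2$, we obtain
\begin{equation}\label{test}
(1-c^2)\inner x{\xi'}\le\tau\norm x^2 .
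\end{equation}
If $\tau=0$, the choice $\xi'=\xi^\circ$ forces $Ax=0$. This is impossible, since $x\ge0$ is nonzero and $C$ is bounded. So $\tau>0$, and the angle $\theta$ of the pair lies in $(\pi/2,\pi)$.

Put $\xi=x/\tau$ and $W=1+K^2\norm{A\xi-\mathbf b}^2$. Then $\tan(\theta-\pi/2)=\rho\norm\xi/\sqrt W$, and \eqref{test} becomes
\begin{equation}\label{test2}
W\inner\xi{\xi'}\le\norm\xi^2\qquad(\xi'\in C).
\end{equation}
Taking $\xi'=\xi^\circ$ and using \eqref{hoffman} gives
\[
\kappa K^2\norm{A\xi-\mathbf b}^2\le\norm\xi\le H\big(1+\norm{A\xi-\mathbf b}\big).
\]
Hence, for any $\omega\in(0,1]$, the choice $K^2>2H/(\kappa\omega^2)$ ensures that $\norm{A\xi-\mathbf b}\le\omega$. The point $\hat\xi$ of $C$ nearest to $\xi$ then satisfies $\norm{\xi-\hat\xi}\le H\omega$.

Since $W\ge1$, inequality \eqref{test2} gives $\inner\xi{\xi'-\xi}\le0$ on $C$. Thus $\hat\xi$ is $O(H^2\omega)$-stationary. Choose $\omega$ so small that $\hat\xi$ is $\nu$-stationary and $\norm{\xi-\hat\xi}\le\norm{\hat\xi}/10$. Then \eqref{test2} with $\xi'=\hat\xi$ gives $W\le2$, and the stated bounds follow.
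\end{proof}

\begin{theorem}\label{th:main}
Fix a unique CLS problem and $\varepsilon\in(0,\pi/4)$. Given an admissible instance $I$, whose solution is $w$, and an index $i$, one can compute each of the following in polynomial time.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Generators of two pointed polyhedral cones $P$ and $Q$ such that
\[
\Gamma(P,Q)\subseteq\begin{cases}(\pi/2,\ \pi/2+\varepsilon)&\mbox{if }w_i=0,\\(\pi-\varepsilon,\ \pi)&\mbox{if }w_i=1.\end{cases}
\]
The generators of $P$ are linearly independent, and $Q$ is an orthant of a coordinate subspace.
\item Linear inequalities defining two pointed polyhedral cones $P$ and $Q$ such that
\[
\Gamma(P,Q)\subseteq\begin{cases}(0,\ \varepsilon)&\mbox{if }w_i=0,\\(\pi-\varepsilon,\ \pi)&\mbox{if }w_i=1.\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Choose a rational $\rho\in(0,\varepsilon/4)$ and a constant $D>2/(\rho\varepsilon)$. Let $C$ and $\nu$ be given by Proposition~\ref{prop:norm}. Recall that $\arctan s\le s$ and $\pi/2-\arctan s\le1/s$ for $s>0$.

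For (a), use Lemma~\ref{lem:gen}. Every critical angle satisfies $\theta-\pi/2\le4\rho$ if $w_i=0$, and $\pi-\theta\le2/(\rho D)$ if $w_i=1$.

For (b), use Lemma~\ref{lem:mirror}. Since $C$ is nonempty and bounded, its first cone is
\[
P=\{(\tau,a):\tau\ge0,\ a\ge0,\ Aa=\tau\rho\mathbf b\},
\]
and $Q$ is obtained by changing the sign of $a$. Every critical angle lies in $(0,\pi)$. It satisfies $\theta\le4\rho$ if $w_i=0$, and $\pi-\theta\le2/(\rho D)$ if $w_i=1$.
\end{proof}

\begin{corollary}\label{cor:sharp}
For every fixed $\varepsilon\in(0,\pi/4)$, approximating a critical angle between two pointed polyhedral cones is hard for unique CLS in each of the following cases:
\begin{enumerate}[label=\textup{(\alph*)}]
\item the cones are given by generators and the error is $\pi/4-\varepsilon$;
\item the cones are given by inequalities and the error is $\pi/2-\varepsilon$.
\end{enumerate}
In particular, if any problem in Example~\ref{ex} has no polynomial-time algorithm, then $\pi/4$ and $\pi/2$ are the respective smallest constant errors achievable in polynomial time.
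\end{corollary}
\begin{proof}
Apply the approximation subroutine to the cones of Theorem~\ref{th:main}. Comparing its answer with $3\pi/4$ in case (a), or with $\pi/2$ in case (b), determines $w_i$. Proposition~\ref{prop:trivial} gives the matching upper bounds.
\end{proof}

\section{Critical angles between cones given by oracles}\label{sec:oracle}

A \emph{separation oracle} for a closed convex set either confirms that a query point belongs to the set, or returns a valid linear inequality that the point violates. In this model no complexity assumption is needed. The direction $e$ is chosen at random, and a function of one variable replaces Lemma~\ref{lem:guide}. Its maximizers are hidden by nested intervals, as in the classical lower bounds of \cite{NY}.

\begin{theorem}\label{th:oracle}
For every $\varepsilon\in(0,\pi/2)$ there is $c>0$ such that the following holds for all large $n$. Suppose that a randomized algorithm receives two pointed closed convex cones in $\R^n$ through arbitrary separation oracles, together with an interior point of each. Suppose that, on every such input, it approximates a critical angle with error $\pi/2-\varepsilon$ with probability at least $2/3$. Then its worst-case number of queries exceeds $\exp(cn)$.
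\end{theorem}

\begin{proof}
Choose $\rho=\varepsilon/7$ and $R\ge25$ with $R-4\sqrt R>(2/(\rho\varepsilon))^2$. Put $\delta=(2R)^{-1/2}$ and $m=n-4$. Suppose that the algorithm makes at most $T$ queries, where $1\le T\le\exp(\delta^2m/2)/10$.

\emph{Random data.} Let $e$ be uniform on the unit sphere of $\R^m$. Independently, choose nested intervals as follows. Start with $U_0=(-1,2)$ and $J_0=[0,1]$. For $j=1,\dots,T$, divide $J_{j-1}$ into $10T$ equal parts. Let $U_j$ be the interior of a uniformly random part, and let $J_j$ be its closed middle third.

Let $\psi_j$ be a smooth function, determined by $U_{j-1}$ and $J_j$, that equals $1$ on $J_j$ and $0$ outside $U_{j-1}$. We take its derivative to be positive on the left component of $U_{j-1}\setminus J_j$ and negative on the right component. Put $\psi=\psi_1+\dots+\psi_T$. Within $[0,1]$, the derivative $\psi'$ is positive to the left of $J_T$ and negative to its right. Let $\chi$ be a smooth function, determined by $U_T$ and supported in it, that equals $1$ near $J_T$.

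\emph{Two instances.} Define
\begin{align*}
\cN_0&=\{(y,t):\norm y\le\delta t,\ t\le1\},& r_0&=\varepsilon_1\psi(\zeta)-\eta t/2,\\
\cN_1&=\conv(\cN_0\cup\{(e,1)\}),& r_1&=r_0+\eta\chi(\zeta)\inner ey .
\end{align*}
Choose $\varepsilon_1>0$ and then $\eta\in(0,1]$ so small that two conditions hold. First, $r_0$, $r_1$ and their Hessians have norm at most $1$ whenever $\zeta,t\in[0,1]$ and $\norm y\le1$. Second, $\eta|\chi'|<\varepsilon_1|\psi'|$ at every point of $[0,1]$ where $\chi\ne1$. There are finitely many choices of intervals, so $\varepsilon_1$ and $\eta$ can be taken independent of the random data.

For $l=0,1$, let $C_l$ be the set of points $\xi=(\zeta,\sqrt{R+1}\,y,t,s)$ such that $\zeta\in[0,1]$, $(y,t)\in\cN_l$, $s\ge1$ and
\begin{equation}\label{curved}
s^2+\zeta^2+\norm y^2+2t^2-r_l\le9 .
\end{equation}
These sets are compact and convex, and $(1/2,0,1/2,3/2)$ is interior to both. Let $(P_l,Q_l)$ be the associated cones from Lemma~\ref{lem:mirror}. On $C_l$ we have
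\begin{equation}\label{value}
\norm\xi^2\le9+R\norm y^2-t^2+r_l,
\end{equation}
with equality when \eqref{curved} is active. Thus $\norm\xi^2\le10$ on $C_0$, and $\Gamma(P_0,Q_0)\subseteq(0,\varepsilon)$.

At a stationary point of $\norm\cdot^2$ on $C_1$, the constraint \eqref{curved} is active, since otherwise $s$ could be increased. Equality in \eqref{curved} defines $s\ge2$ as a smooth function on $[0,1]\times\cN_1$. So $(\zeta,y,t)$ is stationary on that set for the right-hand side of \eqref{value}. Varying $\zeta$ shows that $\chi(\zeta)=1$. Lemma~\ref{lem:escape} with $o=e$ now gives $\norm\xi^2\ge R-4\sqrt R$. Hence $\Gamma(P_1,Q_1)\subseteq(\pi-\varepsilon,\pi)$.

\emph{The oracles.} All our cones lie in one fixed pointed revolution cone around the first axis. We use it to answer nonzero queries whose first coordinate is nonpositive. Every other nonzero query reduces, by scaling and possibly a reflection, to a query to $C_l$.

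The oracle for $C_l$ first checks the bounds $\zeta,t\in[0,1]$ and $s\ge1$. Next, if $\norm y>\delta t$, it returns the inequality $\inner{y/\norm y}{y'}\le\delta t'$. This is always valid for $C_0$, and it is valid for $C_1$ if $\inner ye\le\delta\norm y$. When it is not valid, the oracle gives any correct answer instead. Finally, it checks \eqref{curved} and returns its linearization if it is violated. The two oracles give the same answer whenever
\begin{equation}\label{same}
\inner ye\le\delta\norm y\qquad\mbox{and}\qquad\zeta\notin U_T .
\end{equation}

Run the algorithm on $(P_0,Q_0)$. This run is independent of $e$. By the usual bound on spherical caps, each query violates the first condition in \eqref{same} with probability at most $\exp(-\delta^2m/2)$.

Say that query $j$ \emph{misses} if its coordinate $\zeta$ lies outside $U_j$. In that case its answer does not depend on $U_{j+1},\dots,U_T$. Hence, given that the first $j-1$ queries miss, query $j$ misses with probability at least $1-1/(10T)$. A query that misses satisfies the second condition in \eqref{same}.

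With probability at least $4/5$, therefore, the algorithm gives the same output on both instances. No output is correct for both, because a correct output is below $\pi/2$ for the first and above $\pi/2$ for the second. The two success probabilities thus add up to at most $6/5$, which is less than $4/3$. This contradiction proves the theorem for any $c<\delta^2/2$.
\end{proof}

\section{Conclusions}\label{sec:conc}

We have studied how close an efficient algorithm can come to a critical angle of its own choosing. If some unique CLS problem has no polynomial-time algorithm, then: a) the best constant error is $\pi/4$ for polyhedral cones given by generators; b) it is $\pi/2$ for polyhedral cones given by inequalities; c) it is $1/2$ for KKT values of quadratic functions with values in $[0,1]$ on a polytope. For general cones given by separation oracles, the barrier $\pi/2$ holds unconditionally.

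The cones in Theorem~\ref{th:main}(a) are within the scope of the method of \cite{OSS}. Our result is compatible with its asymptotic convergence. Under the stated assumption, however, no polynomial-time implementation of that method, or of any other, can guarantee a constant error below $\pi/4$ on all such cones.

These are worst-case statements. The instances contain exponentially small coefficients, and they say nothing against good performance on typical data. Uniqueness of the solution is used in Proposition~\ref{prop:poly}(c), and we do not know whether Corollary~\ref{cor:sharp} extends to hardness for all of CLS.

\end{document}
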